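# Multi-group Learning with One-sided Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online multi-group learning, one learner must compete, on each of $k$ overlapping groups, with the best predictor for that group. Blum and Lykouris (2020) studied the case where labels must be paid for. They asked for an efficient learner whose regret on a group of size $n_g$ grows as $n_g^{2/3}$, with no exponential dependence on $k$ and no dependence on the size of the population. We give such a learner and determine the optimal rate. Up to logarithmic factors, it is $k^{1/9}n_g^{2/3}$ when feedback is paid for and $k^{1/4}\sqrt{n_g}$ in apple tasting. The lower bounds already hold for hierarchical groups. We also characterize, up to a logarithmic factor, the attainable regret vectors for every group structure.

## 1. Introduction

Many decisions reveal their outcome only when the answer is yes. A lender learns nothing from the loans it refuses, so it must sometimes approve a loan just to see what happens. If the lender has promised good decisions to several overlapping groups, these experiments create a conflict. A small group needs frequent exploration, and the cost of each experiment is charged to every group that the applicant belongs to.

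Blum and Lykouris (2020) formalized this problem and gave three algorithms, each with a drawback. The first has the optimal $n_g^{2/3}$ dependence on the group size but is exponential in the number of groups. The second is efficient, but its bound grows with the whole population and can be vacuous for small groups. The third avoids both problems and has a suboptimal dependence on $n_g$. In their Section 1.1, they pose the open question of combining the advantages of all three.

Our learner resembles the MGL-Tree algorithm of Deng and Hsu (2024), which treats hierarchical groups with fully labeled i.i.d. data. There, a group overrides the predictor it inherits only when its advantage exceeds a margin set by its own size. The margin absorbs that group's estimation noise, so the noise never reaches the larger groups. Under one-sided feedback, an analogous margin lets each group learn at its own scale. What the groups still share is the cost of exploration.

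We make two contributions along these lines. First, we give an efficient margin-based algorithm for arbitrary overlapping groups that answers the question of Blum and Lykouris, together with matching lower bounds. Second, we show that an explicit scheduling problem determines which regret guarantees are possible for a given group structure, and we solve that problem online.

### 1.1 Summary of Results

First, we determine the optimal group-wise regret. Let $T$ be the population size, $N$ the total number of predictors, and $L=\log(N/\delta)$. Our algorithm, MGL-Probe (Algorithm 1), uses $O(N)$ arithmetic operations per round. Its bounds hold for all groups at once, with probability $1-\delta$, against an adaptive adversary.

| Feedback | Upper bound (Theorem 3.1) | Lower bound (Theorem 4.1) |
|---|---|---|
| Pay-for-feedback | $12\,k^{1/9}L^{1/3}n_g^{2/3}$ | $\Omega\big(k^{1/9}\log^{1/3}(1/\delta)\,n_g^{2/3}\big)$ |
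| Apple tasting | $23\,k^{1/4}\sqrt{Ln_g}$ | $\Omega\big(k^{1/4}\sqrt{\log(1/\delta)\,n_g}\big)$ |

For large $k$, the bounds match up to constants when $\delta\le 1/N$, and up to a logarithmic factor otherwise. The previous bound with the exponent $2/3$ was $O(2^{k/3}n_g^{2/3}\sqrt{\log N})$. Our upper bound for apple tasting extends to bandit feedback with any number of actions.

Second, we give a guarantee for each individual group structure. Suppose that some learner, told all group memberships in advance, can guarantee regret $R_g$ to every group $g$. Given only the numbers $R_g$, our algorithm guarantees $O(R_gL)$ (Theorems 3.4 and 4.3).

### 1.2 Related Work

Our work draws on multi-group learning, partial feedback, and online aggregation.

**Multi-group learning.** Rothblum and Yona (2021) and Tosh and Hsu (2022) study the batch problem, and Deng and Hsu (2024) treat hierarchical groups. Later work gives oracle-efficient algorithms (Deng et al., 2024; Okoroafor, 2026) and fast rates (Sun et al., 2026), with all labels observed. The closest work to ours is that of Blum and Lykouris (2020). Acharya et al. (2024) make one of their pay-for-feedback reductions oracle-efficient, with regret of order $T^{1/6}\sqrt{n_g}$. We do not address oracle efficiency.

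**Partial feedback.** Apple tasting is due to Helmbold et al. (2000), and paying for labels is related to label-efficient prediction (Cesa-Bianchi et al., 2005). Raghavan et al. (2018) study how exploration for one population affects another. Daniely et al. (2015) rule out strongly adaptive regret under bandit feedback, and Nguyen and Mehta (2024) prove a related impossibility for sleeping bandits. Our bounds measure this obstruction in terms of the number of groups. Our change-of-measure argument is of the kind used for the Pareto frontier of bandit regret by Lattimore (2015).

**Online aggregation.** Several of our tools are known. Sleeping experts originate with Blum (1997) and Freund et al. (1997). Second-order corrections with a separate learning rate for each expert come from Cesa-Bianchi et al. (2007) and Gaillard et al. (2014). Our bandit estimator uses implicit exploration (Kocák et al., 2014; Neu, 2015). The online scheduling step uses the exponential potential of Aspnes et al. (1997). The new parts are the exploration schedules, the reduction of group-wise regret to scheduling, and the matching converses.

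## 2. Problem Setup

### 2.1 Setting and notation

There is a collection $\mathcal G$ of $k$ groups, one of which is the whole population $\mathcal X$. Each group $g$ has a finite, nonempty benchmark class $\mathcal H_g$ of predictors for its members. We write $N=\sum_g|\mathcal H_g|$.

In round $t=1,\dots,T$, an adversary who has seen the past chooses the set $\mathcal G_t\ni\mathcal X$ of groups containing the $t$-th individual. It also chooses a loss $\ell_t(h)\in[0,1]$ for each predictor of these groups. The learner sees $\mathcal G_t$ and then acts, in one of three feedback models.

- **Pay-for-feedback.** The learner either *queries*, incurring loss $1$ and seeing all the losses, or follows an available predictor, incurring its loss and seeing nothing.
- **Bandit feedback.** Each predictor recommends one of $A$ actions, and its loss is the loss of that action. The learner sees the recommendations, plays an action, and sees the loss of that action only.
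- **Apple tasting.** The actions are *accept* and *reject*. Accepting reveals both losses, and rejecting reveals nothing.

We set $A=1$ in the pay-for-feedback model.

**Multi-group notation.** We write $t\in g$ when $g\in\mathcal G_t$, and $n_g$ for the number of such rounds. If $\mathrm{loss}_t$ is the loss that the learner incurs, its regret on $g$ is
$$\mathrm{Reg}(g)=\sum_{t\in g}\mathrm{loss}_t-\min_{h\in\mathcal H_g}\sum_{t\in g}\ell_t(h).$$
Logarithms are natural, and $L=\log(N/\delta)$ with $\delta\le1/3$.

Apple tasting reduces to bandit feedback with $A=2$. The surrogate loss $\frac12+\frac12(\ell_t(a)-\ell_t(\text{reject}))$ lies in $[0,1]$, is always known for the action played, and halves every regret. We therefore give algorithms only for the first two models.

### 2.2 Background on MGL-Tree

A collection of groups is *hierarchical* if any two of its members are nested or disjoint. MGL-Tree visits such a collection from the root down. At each group it computes
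$$\mathrm{err}_g=(\text{empirical advantage of }g\text{'s best predictor over the inherited one})-(\text{margin}),$$
and it overrides the inherited predictor when $\mathrm{err}_g\ge0$. Each point is then handled by the smallest group containing it.

The analysis of Deng and Hsu (2024) rests on monotonicity: an update that clears the margin of a small group cannot damage the guarantee of a larger one. Our algorithm has analogues of the statistic, the role of the smallest group, and the monotonicity property. Since our groups overlap and our data are adversarial, we use weights that are exponential in $\mathrm{err}$.

### 2.3 Exploration schedules

Our algorithm gives each group a *scale* $B_g\ge1$ and each round an *exploration rate* $p_t\in[0,1]$. A high rate costs a group through exploration. A low rate costs it through poor estimates. The following definition accounts for both effects.

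**Definition 2.1 (Cost and feasibility).** Let $c(p,B)=p+\varphi(pB)$, where $\varphi(0)=1$ and
$$\varphi(u)=\begin{cases}\min\{1,1/u\}&\text{for pay-for-feedback},\\ \mathbf 1\{u<1\}&\text{for bandit feedback and apple tasting}.\end{cases}$$
The cost of a schedule $p_1,\dots,p_T$ to group $g$ is $\mathrm{cost}(g)=\sum_{t\in g}c(p_t,B_g)$. The scales $(B_g)$ are *feasible* for $\mathcal G_1,\dots,\mathcal G_T$ if some schedule has $\mathrm{cost}(g)\le B_g$ for every $g$.

Since $\varphi$ is nonincreasing, increasing the scales preserves feasibility.

## 3. Algorithms for learning with one-sided feedback

We first recall a baseline. We then present the main algorithm and two rules for choosing its exploration rates. The proofs are in Appendices B and C.

### 3.1 Algorithm: "Decoupled" Exploration

The first reduction of Blum and Lykouris runs a separate learner on each cell of the partition generated by the groups. A cell with $m$ rounds contributes regret of order $m^{2/3}$. A group that meets $M$ cells therefore has regret of order at most $M^{1/3}n_g^{2/3}$. In general $M$ is exponential in $k$. For hierarchical groups $M\le k$, and even there the resulting factor $k^{1/3}$ is not optimal.

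### 3.2 Algorithm: Multi-group Probe

Our main algorithm lets the smallest group containing an individual set that individual's exploration rate. Define a target regret $R(n)$ and its exponent $\beta$ by
$$R(n)=k^{1/9}L^{1/3}n^{2/3},\quad\beta=\tfrac23\qquad\text{(pay-for-feedback)},$$
$$R(n)=k^{1/4}\sqrt{ALn},\quad\beta=\tfrac12\qquad\text{(bandit feedback)}.$$

The *smallest-group rule* discards every group with $n_g\le R(n_g)$, since such a group meets its target automatically. Each retained group gets the scale $B_g=R(n_g)/L$. If the smallest retained group in $\mathcal G_t$ has size $n$, the rule sets
$$p_t=p(n):=\frac{k^{\beta-1}R(n)}{An}.$$
If $\mathcal G_t$ contains no retained group, it sets $p_t=0$.

**Theorem 3.1.** *Suppose the group sizes are known. Run MGL-Probe with the smallest-group rule and priors $\pi_i=1/N$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
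$$\mathrm{Reg}(g)\le\begin{cases}12\,k^{1/9}L^{1/3}n_g^{2/3}&\text{for pay-for-feedback},\\ 8\,k^{1/4}\sqrt{ALn_g}&\text{for bandit feedback},\\ 23\,k^{1/4}\sqrt{Ln_g}&\text{for apple tasting}.\end{cases}$$
*If neither the sizes nor $T$ are known, a doubling variant achieves the same bounds up to a constant factor, with $L$ replaced by $L+2\log(2+\log_2n_g)$.*

Blum and Lykouris also assume known sizes in their presentation, and they additionally assume known sizes of intersections.

> **Algorithm 1: MGL-Probe**
>
> **Input:** scales $B_g\ge1$; a prior $\pi_i>0$ for each pair $i=(g,h)$ with $h\in\mathcal H_g$, where $\sum_i\pi_i\le1$; a rule that chooses $p_t$ from the past and $\mathcal G_t$.
>
> For each $i=(g,h)$, set $\eta_i=1/(2B_g)$ and $\mathrm{err}_i=0$. Write $W_i=\pi_i\exp(\eta_i\,\mathrm{err}_i)$.
>
> In each round $t$:
>
> 1. Choose $p_t$. Call $(g,h)$ *active* if $g\in\mathcal G_t$ and $p_tB_g\ge1$. If no pair is active, follow any available predictor and end the round.
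> 2. Let $q_t$ be the distribution on active pairs with $q_t(i)\propto\eta_iW_i$.
> 3. **Pay-for-feedback.** Draw $Q_t\sim\mathrm{Bernoulli}(p_t)$. Query if $Q_t=1$, and otherwise follow a pair drawn from $q_t$. For each active $i$, set
> $$\hat r_i=\frac{Q_t}{p_t}\Big(\sum_jq_t(j)\ell_t(h_j)-\ell_t(h_i)\Big),\qquad \mathrm{margin}_i=\eta_i\hat r_i^2.$$
> **Bandit feedback.** Let $a_i$ be the action recommended by $i$, and let $q_t(a)=\sum_{i:a_i=a}q_t(i)$. Play $a\sim q_t$. For each active $i$, set
> $$\hat\ell_i=\frac{\mathbf 1\{a_i=a\}\,\ell_t(a)}{q_t(a)+p_t},\qquad \hat r_i=\ell_t(a)-\hat\ell_i,\qquad \mathrm{margin}_i=\frac{2p_t}{q_t(a)+2p_t}.$$
> 4. For each active $i$, add $z_i=\hat r_i-\mathrm{margin}_i$ to $\mathrm{err}_i$.

The score $\mathrm{err}_i$ is the estimated advantage of a predictor over the learner, minus a margin. Small groups have small scales and react quickly to their scores. The margins keep those quick reactions from costing the other groups too much.

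The two models differ in who pays the margin. With paid feedback, each pair pays a margin at its own scale, and only the queries are shared. With bandit feedback, the margin is set at the finest scale present in the round. By convexity, an update that is safe at that scale is safe at every coarser scale. Both models then have the same monotonicity property.

**Lemma 3.2 (Monotonicity).** *In every execution of MGL-Probe, $\sum_iW_i$ never increases. In particular, $\mathrm{err}_i\le2B_g\log(1/\pi_i)$ at all times for each $i=(g,h)$.*

This lemma reduces learning to scheduling.

**Theorem 3.3 (Correctness of MGL-Probe).** *For any inputs and any $\delta\in(0,1)$, with probability at least $1-\delta$, every pair $i=(g,h)$ satisfies*
$$\sum_{t\in g}\big(\mathrm{loss}_t-\ell_t(h)\big)\le4B_g\log\frac1{\pi_i\delta}+4A\cdot\mathrm{cost}(g).$$
*On the same event, this holds for every prefix of the sequence.*

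Integrating over $\delta$ shows that the known-size bounds of Theorem 3.1 also hold in expectation when the algorithm is tuned with $L=\log(3N)$.

### 3.3 Algorithm: Balanced Exploration

The smallest-group rule is designed for the worst group structure, and a particular structure may allow better guarantees. The *balanced rule* takes arbitrary scales and finds a good schedule online. Let $\mathrm{cost}_{<t}(g)$ be the cost accumulated before round $t$, and let $w_t(g)=\exp\big(\mathrm{cost}_{<t}(g)/(4B_g)\big)$. The rule chooses
$$p_t\in\arg\min_{p\in[0,1]}\ \sum_{g\in\mathcal G_t}\frac{w_t(g)\,c(p,B_g)}{B_g}.$$
Between consecutive breakpoints $1/B_g$, the objective has the form $ap+b/p+d$. After sorting the scales once, the minimum can therefore be found with $O(k)$ operations per round.

**Theorem 3.4.** *Run MGL-Probe with the balanced rule and priors $\pi_i=1/N$. With probability at least $1-\delta$, if $(B_g)$ is feasible for the realized memberships, then*
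$$\mathrm{Reg}(g)\le20A\,B_gL\qquad\text{for all }g\in\mathcal G.$$
*For apple tasting, the bound is $80B_gL$.*

## 4. Lower bounds

In this section, we show that both guarantees are essentially optimal. The lower bounds use binary labels, zero-one loss, and an oblivious adversary. Label $1$ means that accepting is correct. The learner may know all memberships in advance. The proofs are in Appendices D and E.

### 4.1 Hierarchical groups

With full labels, MGL-Tree pays only a logarithmic factor for the number of groups. With one-sided feedback, a polynomial factor is necessary even for a tree of depth one.

**Theorem 4.1.** *There are absolute constants $c_0>0$ and $k_0$ with the following property. Let $(\alpha,\beta)=(\frac19,\frac23)$ for pay-for-feedback and $(\alpha,\beta)=(\frac14,\frac12)$ for apple tasting. Let $k\ge k_0$, $\delta\le1/16$, and $s\ge k\log(1/\delta)$. Let $\mathcal G$ consist of $\mathcal X$ and a partition of $\mathcal X$ into $k-1$ leaves of $s$ rounds each. Let every $\mathcal H_g$ consist of the two constant predictors.*

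*Then no learner guarantees, for every label sequence, that with probability at least $1-\delta$,*
$$\mathrm{Reg}(g)\le c_0\,k^\alpha\log^{1-\beta}(1/\delta)\,n_g^\beta\qquad\text{for all }g.$$
*Nor does any learner guarantee $\mathbb E\,\mathrm{Reg}(g)\le c_0k^\alpha n_g^\beta$ for all $g$.*

The leaves may be arbitrarily large, so the dependence on $k$ cannot be moved into a lower-order term. The reason for the bound is that each leaf must test whether it should override the root's predictor. When no leaf should, the root pays for all of the tests.

### 4.2 Arbitrary groups

We next show that feasibility is necessary for every group structure.

**Definition 4.2 (Attainable regret).** Fix $\mathcal G_1,\dots,\mathcal G_T$. Numbers $R_g\ge1$ are *attainable* if, for every choice of classes of binary predictors with $N\le2k+T$, some learner has $\mathbb E\,\mathrm{Reg}(g)\le R_g$ for all $g$ and all label sequences.

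**Theorem 4.3.** *In pay-for-feedback and in apple tasting, if $(R_g)$ is attainable, then the scales $B_g=17R_g$ are feasible. In pay-for-feedback, it suffices that $(R_g)$ be attained when every $\mathcal H_g$ consists of the two constant predictors.*

Together with Theorem 3.4, this characterizes the attainable regret vectors up to a logarithmic factor. It also shows that knowing the memberships in advance is worth at most that factor.

## 5. Conclusion

We have shown that an efficient learner can give every group the optimal dependence on its own size under one-sided feedback, which answers a question of Blum and Lykouris (2020). Our algorithm reduces the problem to scheduling exploration. The price of serving $k$ groups is $k^{1/9}$ with paid feedback and $k^{1/4}$ in apple tasting. We have not determined the exact logarithmic factor for expected regret, or the optimal dependence on $A$ under bandit feedback. The separate question of Blum and Lykouris on ef ficient incentive compatibility is not addressed here.

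## Impact Statement

Exploration means making some decisions that the learner believes to be wrong. The smallest-group rule explores at the highest rates on members of small groups. Its regret bounds include that cost, but they are guarantees for groups and do not protect each individual.

## A. Technical Lemmas

We use four elementary inequalities. The last follows from convexity in $\eta$.
$$e^{x-x^2}\le1+x\qquad(x\ge-\tfrac12),\tag{1}$$
$$e^x\le1+x+x^2\qquad(x\le\tfrac32),\tag{2}$$
$$1-e^{-x}\ge x/(1+x)\qquad(x\ge0),\tag{3}$$
$$e^{\eta z}-1\le(\eta/p)(e^{pz}-1)\qquad(0<\eta\le p,\ z\in\mathbb R).\tag{4}$$

We also use the following standard results.

- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
- **Azuma–Hoeffding.** A sum of $n$ adapted variables in $[-1,1]$ falls below the sum of their conditional means by more than $\sqrt{2n\log(1/\delta)}$ with probability at most $\delta$.
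- **Pinsker's inequality.** $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$.
- **Helly's theorem.** A finite family of convex sets in $\mathbb R^T$ has a common point if every subfamily of at most $T+1$ sets does.

## B. Proof of Lemma 3.2 and Theorem 3.3

Throughout this appendix, we use the fact that every active pair has $\eta_i\le p_t/2\le1/2$.

*Proof of Lemma 3.2.* In one round, the total weight changes by $\sum_{i\text{ active}}W_i(e^{\eta_iz_i}-1)$. Let $Z=\sum_{i\text{ active}}\eta_iW_i$.

In pay-for-feedback, $|\eta_i\hat r_i|\le1/2$. By (1), the change is at most
$$\sum_iW_i\eta_i\hat r_i=Z\sum_iq_t(i)\hat r_i=0.$$

For bandit feedback, let $a$ be the action played. Abbreviate $p=p_t$, $q=q_t(a)$, and $\ell=\ell_t(a)$, and put $y=q\ell/(q+2p)$. Since $y=\ell(1-\mathrm{margin}_i)\ge\ell-\mathrm{margin}_i$, we have $z_i\le y-\hat\ell_i$. By (3),
$$\sum_iq_t(i)e^{-p\hat\ell_i}=1-q\big(1-e^{-p\ell/(q+p)}\big)\le1-\frac{qp\ell}{q+p+p\ell}\le1-py\le e^{-py}.$$
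Thus $\sum_iq_t(i)e^{pz_i}\le1$. Inequality (4) carries this bound from the rate $p$ to the smaller rates $\eta_i$:
$$\sum_iW_i(e^{\eta_iz_i}-1)\le\frac Zp\sum_iq_t(i)(e^{pz_i}-1)\le0.$$

In both models, the total weight starts at most $1$. Hence $W_i\le1$ at all times, which is the stated bound on $\mathrm{err}_i$. ∎

*Proof of Theorem 3.3.* Fix $i=(g,h)$ and write $\eta=\eta_i$. In a round where $i$ is active, let $\rho_t=\mathrm{loss}_t-\ell_t(h)$ and $D_t=\rho_t-z_i$. Let $\mathbb E_t$ condition on everything that precedes the learner's random draw, including the current losses. We claim that
$$\mathbb E_t\,e^{\eta D_t}\le\exp\big(4A\eta\,c(p_t,B_g)\big).\tag{5}$$
Write $p=p_t$.

In pay-for-feedback, let $r=\mathbb E_t\hat r_i$. Then $\mathbb E_t\rho_t\le r+p$ and $\mathbb E_t\hat r_i^2\le1/p$, so
$$\mathbb E_tD_t\le p+\eta/p.$$
We also have $|z_i|\le\frac32|\hat r_i|$ and $|\rho_t|\le1$. It follows that $\eta D_t\le5/4$ and
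$$\mathbb E_tD_t^2\le2+\frac9{2p}\le\frac7p.$$
By (2),
$$\mathbb E_t\,e^{\eta D_t}\le1+\eta\Big(p+\frac{8\eta}p\Big)=1+\eta\Big(p+\frac4{pB_g}\Big).$$
Since $pB_g\ge1$, this proves (5).

For bandit feedback, write $\mu=\mathrm{margin}_i$, $\ell=\ell_t(a_i)$, and $u=q_t(a_i)$. Then $D_t=\hat\ell_i+\mu-\ell$ and $\eta(\hat\ell_i+\mu)\le1$. Using (2), $(x+x')^2\le2x^2+2x'^2$, and $2\eta\le p\le1$, we get
$$e^{\eta(\hat\ell_i+\mu)}\le1+\eta(\hat\ell_i+p\hat\ell_i^2)+2\eta\mu.$$
The two random terms satisfy
$$\mathbb E_t(\hat\ell_i+p\hat\ell_i^2)\le\ell\,\frac{u(u+2p)}{(u+p)^2}\le\ell,\qquad \mathbb E_t\mu=\sum_a\frac{2p\,q_t(a)}{q_t(a)+2p}\le2Ap.$$
Therefore $\mathbb E_te^{\eta D_t}\le e^{-\eta\ell}(1+\eta\ell+4A\eta p)\le e^{4A\eta p}$, which again proves (5).

By (5) and Ville's inequality, with probability at least $1-\pi_i\delta$, every prefix satisfies
$$\sum_{t:\,i\text{ active}}D_t\le2B_g\log\frac1{\pi_i\delta}+4A\sum_{t:\,i\text{ active}}c(p_t,B_g).$$
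The sum of $\rho_t$ over these rounds equals $\mathrm{err}_i+\sum D_t$, and Lemma 3.2 bounds $\mathrm{err}_i$. In every other round of $g$, we have $p_tB_g<1$, so the regret in that round is at most $1\le c(p_t,B_g)$. Adding these contributions and taking a union bound over $i$ finishes the proof. ∎

## C. Proof of Theorems 3.1 and 3.4

*Proof of Theorem 3.1.* A discarded group has regret at most $n_g\le R(n_g)$. Fix a retained group $g$. Since $R(n_g)<n_g$, we have $p(n_g)\le1$. Direct substitution gives
$$p(n_g)B_g=\begin{cases}n_g/R(n_g)&\text{for pay-for-feedback},\\1&\text{for bandit feedback}.\end{cases}$$
In particular, $B_g\ge1$.

The function $p(n)$ is decreasing, so $p_t\ge p(n_g)$ for every $t\in g$. Hence $\sum_{t\in g}\varphi(p_tB_g)$ is at most $R(n_g)$ in pay-for-feedback and is zero for bandit feedback.

It remains to bound the exploration charged to $g$. Write $R(n)=Cn^\beta$. Let $m_{g'}$ count the rounds of $g$ whose rate is set by $g'$, with ties broken arbitrarily. Then $m_{g'}\le n_{g'}$ and $\sum_{g'}m_{g'}=n_g$. By concavity,
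$$A\sum_{t\in g}p_t=Ck^{\beta-1}\sum_{g'}m_{g'}n_{g'}^{\beta-1}\le Ck^{\beta-1}\sum_{g'}m_{g'}^\beta\le Cn_g^\beta=R(n_g).\tag{6}$$
Theorem 3.3 now gives $12R(n_g)$ and $8R(n_g)$ in the two models. For apple tasting, we double the bandit bound with $A=2$ and use $16\sqrt2<23$.

For unknown sizes, split each group into phases $j=0,1,\dots$. Phase $j$ contains the members numbered $2^j,\dots,2^{j+1}-1$. Treat each phase as a group of size $2^j$, and give each of its predictors the prior $1/(N(j+1)(j+2))$. These priors sum to $1$. Apply the smallest-group rule with the original value of $k$, using $L_j=L+2\log(j+2)$ in place of $L$ for phase $j$.

Fix a retained phase $j$ of some group. Because $L_j/2^j$ decreases in $j$, the bound on the $\varphi$ terms is unchanged. Each rate in this phase is set by a phase $j'\le j$, so $L_{j'}\le L_j$.

Suppose that $m$ of these rates are set by phases of one original group $g'$. They belong to distinct members of $g'$, and the $v$-th member of $g'$ lies in a phase of size greater than $v/2$. The term $m_{g'}n_{g'}^{\beta-1}$ in (6) is therefore replaced by at most
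$$\sum_{v=1}^m(v/2)^{\beta-1}\le3m^\beta.$$
Each phase thus has regret at most a constant times its target. Summing the geometric series over $j\le\log_2n_g$ proves the claim. Only the current phase of each group needs to be stored. ∎

*Proof of Theorem 3.4.* Let $(p_t^*)$ witness feasibility, and let $\Psi=\sum_gw_{T+1}(g)$. Each increment in the exponent of $w_t(g)$ is at most $1/2$, and $e^x-1\le2x$ on $[0,1/2]$. By the choice of $p_t$,
$$\Psi-k\le\sum_t\sum_{g\in\mathcal G_t}\frac{w_t(g)\,c(p_t,B_g)}{2B_g}\le\sum_t\sum_{g\in\mathcal G_t}\frac{w_t(g)\,c(p_t^*,B_g)}{2B_g}\le\frac\Psi2.$$
The last step uses $w_t(g)\le w_{T+1}(g)$ and feasibility. Thus $\Psi\le2k$, and so
$$\mathrm{cost}(g)\le4B_g\log(2k)\le4B_gL.$$
The result follows from Theorem 3.3. ∎

## D. Proof of Theorem 4.1

Write $\kappa=k-1$ for the number of leaves, and fix $\Delta\in(0,1/4]$. Under $P_0$, the labels are independent $\mathrm{Bernoulli}(\frac12-\Delta)$ variables. Under $P_j$, the labels in leaf $j$ have mean $\frac12+\Delta$ instead.

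Define the *pseudo-regret* of a round as the mean loss of the learner's choice minus that of the better constant predictor. It equals $0$ for the better prediction, $2\Delta$ for the worse prediction, and $\frac12+\Delta\ge2\Delta$ for a query. Let $V_0$ be the total pseudo-regret on $\mathcal X$ under $P_0$. Let $V_j$ be the total pseudo-regret on leaf $j$ under $P_j$.

**Lemma D.1 (Root–leaf trade-off).** *Let $b,b_0>0$ satisfy $8b\le s$ and $3b_0\le\kappa b$, and set $\Delta=2b/s$. Suppose that, for some $\delta'\le1/8$,*
$$P_0(V_0>b_0)\le\delta'\qquad\text{and}\qquad P_j(V_j>b)\le\delta'\ \text{ for every leaf }j.$$
*Put $\Lambda=\log(1/(4\delta'))$. Then*
$$528\,b_0b^2\ge\kappa s^2\Lambda\quad\text{(pay-for-feedback)},\qquad 66\,b_0b\ge\kappa s\Lambda\quad\text{(apple tasting)}.$$

*Proof.* When $V_0\le b_0$, at least two thirds of the leaves contribute at most $3b_0/\kappa$ to $V_0$. Hence there is a leaf $j$ for which the event
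$$E=\{\text{leaf }j\text{ contributes at most }3b_0/\kappa\text{ to }V_0\}$$
has $P_0(E)\ge1/2$. This event depends only on the learner's choices.

On $E$, the learner rejects in all but at most $b/(2\Delta)=s/4$ rounds of leaf $j$. These choices give $V_j\ge2\Delta\cdot3s/4=3b$. Therefore $P_j(E)\le\delta'$.

On $E$, the learner also sees at most $m$ labels of leaf $j$, where
$$m=\frac{6b_0}\kappa\quad\text{(pay-for-feedback)},\qquad m=\frac{3b_0}{2\Delta\kappa}\quad\text{(apple tasting)}.$$
Without changing the law of the learner's choices, we may read the revealed labels of leaf $j$ successively from an i.i.d. tape. Then $E$ is determined by the first $\lfloor m\rfloor$ tape entries, the labels outside leaf $j$, and the learner's coins. Only the tape has different laws under $P_0$ and $P_j$.

For one entry, the second moment of $dP_0/dP_j$ under $P_j$ is
$$1+\frac{4\Delta^2}{1/4-\Delta^2}\le e^{22\Delta^2}.$$
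By Cauchy–Schwarz,
$$\tfrac14\le P_0(E)^2\le P_j(E)\,e^{22m\Delta^2}\le\delta'e^{22m\Delta^2}.$$
Thus $22m\Delta^2\ge\Lambda$. Substituting the values of $m$ and $\Delta$ gives both claims. ∎

*Proof of Theorem 4.1.* Take $c_0=1/100$. Choose $k_0$ so that $c_0k^\alpha\ge\sqrt2$ and $\kappa\ge27$ for all $k\ge k_0$. Write $\lambda=\log(1/\delta)$. We show that either guarantee implies the probability hypotheses of Lemma D.1 with
$$b=Cs^\beta,\qquad b_0=C(\kappa s)^\beta,$$
for a suitable $C$.

Suppose first that the high-probability guarantee holds. The regret is at least the regret against the predictor with the smaller mean loss. By Azuma–Hoeffding, except with probability $\delta$, the pseudo-regret on a group of size $n\ge\lambda$ exceeds the regret by at most
$$\sqrt{2n\lambda}\le\sqrt2\,\lambda^{1-\beta}n^\beta.$$
We may therefore take $C=2c_0k^\alpha\lambda^{1-\beta}$ and $\delta'=2\delta$. In this case $\Lambda\ge\lambda/4$.

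Suppose instead that the guarantee in expectation holds. The pseudo-regret is nonnegative, and its mean is at most the expected regret. By Markov's inequality, we may take $C=8c_0k^\alpha$ and $\delta'=1/8$. In this case $\Lambda=\log2$.

In both cases, $s\ge k\lambda$ and $\alpha\le1-\beta$ imply $8b\le s$. Also, $\kappa\ge27$ implies $3b_0\le\kappa b$. Lemma D.1 now gives $528C^3\ge\kappa^{1/3}\Lambda$ for pay-for-feedback and $66C^2\ge\kappa^{1/2}\Lambda$ for apple tasting. In either model,
$$C\ge\tfrac19\kappa^\alpha\Lambda^{1-\beta}\ge0.11\,k^\alpha\Lambda^{1-\beta}.$$
In the first case, this is at least $0.055\,k^\alpha\lambda^{1-\beta}$. In the second, it is at least $0.09\,k^\alpha$. Each contradicts the corresponding value of $C$. ∎

## E. Proof of Theorem 4.3

In both models, we obtain a schedule from the learner's exploration probabilities on an instance where exploring is useless.

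*Proof for pay-for-feedback.* Give every group the two constant predictors. Let $P_0$ make the labels independent fair bits, and let $p_t$ be the probability of a query in round $t$ under $P_0$. Each query adds $1/2$ to the expected regret against either predictor. Hence
$$\sum_{t\in g}p_t\le2R_g.\tag{7}$$

Fix $g$, and write $B=17R_g$, $\varphi_t=\varphi(p_tB)$, and $\Phi=\sum_{t\in g}\varphi_t$. By (7), it suffices to show that $\Phi\le B/2$.

Suppose otherwise, and set $\epsilon_t=B\varphi_t/(8\Phi)\le\varphi_t/4$ for $t\in g$. Since $p_t\varphi_t\le1/B$,
$$\sum_{t\in g}\epsilon_t=\frac B8,\qquad\sum_{t\in g}p_t\epsilon_t^2\le\frac1{4B}\sum_{t\in g}\epsilon_t=\frac1{32}.$$

Let $P_\pm$ change the mean of each label $t\in g$ to $\frac12\pm\epsilon_t$. For $\epsilon\le1/4$, the divergence from a fair bit to such a label is $-\frac12\log(1-4\epsilon^2)\le3\epsilon^2$. By the chain rule, the laws of the learner's transcript satisfy
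$$\mathrm{KL}(P_0\|P_\pm)\le3\sum_{t\in g}p_t\epsilon_t^2\le\frac3{32}.$$
By Pinsker's inequality, both total variation distances are at most $1/4$. Consequently, for every $t\in g$,
$$P_+(\text{the learner does not accept at }t)+P_-(\text{the learner does not reject at }t)\ge\tfrac12.$$
Each of these events costs at least $2\epsilon_t$ in conditional expectation against the better constant predictor. Adding the two expected regrets gives
$$2R_g\ge\sum_{t\in g}\epsilon_t=\frac{17R_g}8,$$
a contradiction. ∎

*Proof for apple tasting.* Let $K$ be the set of $p\in[0,1]^T$ with $\sum_{t\in g}p_t\le R_g$ for every $g$. We claim that some $p\in K$ also satisfies
$$\sum_{t\in I}p_t\ge\tfrac12\qquad\text{for every }g\text{ and every set }I\text{ of at least }2R_g\text{ rounds of }g.\tag{8}$$
By Helly's theorem, it suffices to satisfy any collection of at most $T+1$ of these constraints within $K$.

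Fix such a collection. Give every group the predictor that always rejects. For each chosen constraint $(g,I)$, add to $\mathcal H_g$ the predictor that accepts exactly on $I$. Then $N\le k+T+1\le2k+T$, so some learner attains $(R_g)$ for these classes.

Let $p_t$ be the probability that this learner accepts in round $t$ when all labels are $0$. Its expected regret on $g$ is then $\sum_{t\in g}p_t$, so $p\in K$.

Now take a chosen constraint $(g,I)$, and set the labels to $1$ exactly on $I$. The execution is unchanged until the learner first accepts in $I$. With probability at least $1-\sum_{t\in I}p_t$, it never does so and makes at least $|I|$ mistakes. Some predictor in $\mathcal H_g$ makes none. Hence
$$\Big(1-\sum_{t\in I}p_t\Big)|I|\le R_g,$$
which gives this constraint and proves the claim.

Finally, take $p\in K$ satisfying (8), and let $B_g=17R_g$. Any $\lceil2R_g\rceil\le3R_g$ rounds of $g$ with $p_tB_g<1$ would have total rate below $1/2$, contradicting (8). So there are at most $2R_g$ such rounds, and $\mathrm{cost}(g)\le R_g+2R_g\le B_g$. ∎
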